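# Kernels for Unrelated Tasks: The Number of Features Is Not Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix–valued kernels are meant to encode relations between tasks, so one expects $n$ unrelated tasks to need $n$ times as many features as one. We show that this can fail by the largest possible factor. For all $n$ and $r$ we construct a family of binary classification tasks, each labelling an open subset of $\mathbb{R}^{n+r}$, with two properties. Every scalar kernel which separates each task in the family has rank greater than $r$, with no continuity or measurability assumed. Yet one explicit $n\times n$ kernel of rank less than $r+4n$ separates any $n$ of the tasks simultaneously. For families closed under flipping the labels, this is optimal apart from the constant 4. Thus the dimension complexity of partial concept classes on infinite domains obeys no direct sum theorem. For ranking from pairwise preferences we obtain the same phenomenon on finite domains. The saving concerns the rank of the kernel, and does not extend to the margin.

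## 1 Introduction

This paper concerns the number of features which a kernel needs in order to represent several learning tasks at once. Micchelli and Pontil [17] proposed to treat $n$ tasks as one function $f:\mathcal X\to\mathbb R^n$ in the reproducing kernel Hilbert space (RKHS) of a matrix–valued kernel. Their linear kernels $K_{\ell q}(x,x')=(B_\ell x,B_qx')$ derive all $n$ predictors from one weight vector in $\mathbb R^p$. The off–diagonal entries of $K$ are there to model relations between tasks, and [17] ends by asking how the choice of kernel is linked to task relatedness. In the error bounds of [2, 4], relatedness pays off through a drop in the VC dimension per task of the joint hypothesis space. For a kernel with $p$ features, this quantity is at most $p/n$.

The first case which such a link must account for is that of no relation at all. Suppose that each task is picked freely from a known family $\mathcal T$, so that $n-1$ of them say nothing about the last. Let $D_n(\mathcal T)$ be the least number of features of a kernel which can separate every such $n$–tuple. Treating the tasks separately gives $D_n\le nD_1$. It is natural to expect equality up to a constant, since both the VC dimension and the squared norm needed for unit margin are additive.

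We prove that this expectation is false. For all $n$ and $r$ there is a family with

$$D_1(\mathcal T)>r,\qquad D_n(\mathcal T)<r+4n.$$

When $r$ is much larger than $n$, all the tasks together cost about as much as one. When $n\ge r$, each task costs fewer than five features, although alone it needs more than $r$. The kernel is simple: the $\ell$–th task reads the $\ell$–th window of a shared weight vector and has two parameters of its own. A drop in dimension per task is therefore not, by itself, evidence that tasks are related.

The result has three limits. The tasks are partial labellings [1], that is, their inputs come from distributions with restricted support. The domain is infinite, and we obtain a finite domain only for ranking tasks. Finally, the families are specially constructed, and the construction gives no gain in margin.

The number $D_1$ is known as dimension complexity or sign–rank. It is a standard measure of the limits of kernel methods [3], and has been bounded below by counting, spectral and topological arguments [3, 10, 11, 14]. Direct sum questions for other learning parameters are studied in [5, 13]. The closest work known to us is geometric. Montejano and Karasev [18] and Dobbins, Holmsen and Lee [8] consider $n$ families of convex sets in $\mathbb R^p$ such that any $n$ sets, one from each family, intersect. For small families, [8] shows that some flat of dimension about $p/n$ meets all the sets of one family. Our Lemma 1 shows, for cones, that large families behave quite differently. We know of no published example in which $nD_1/D_n$ is unbounded.

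Section 2 defines $D_n$, records what is additive, and states the main theorem. Section 3 constructs the kernel and the tasks. Section 4 proves the lower bound, by showing that an arbitrary feature map which solves our tasks is subject to a smooth constraint.

## 2 Kernels for independently chosen tasks

We write $\mathbb N_n=\{1,\dots,n\}$ and use $(\cdot,\cdot)$ for Euclidean inner products.

### 2.1 Rank

The *rank* of a kernel $K:\mathcal X\times\mathcal X\to\mathbb R^{n\times n}$ is the dimension of its RKHS $\mathcal H_K$. The rank is at most $p$ exactly when $K_{\ell q}(z,z')=(\Phi^\ell(z),\Phi^q(z'))$ for some maps $\Phi^\ell:\mathcal X\to\mathbb R^p$. In this case $\mathcal H_K$ consists of the functions with components $f_\ell=(w,\Phi^\ell)$, $w\in\mathbb R^p$. Every finite dimensional space of functions from $\mathcal X$ to $\mathbb R^n$ arises in this way.

A *task* is a pair $T=(T^+,T^-)$ of disjoint subsets of $\mathcal X$, not both empty. A real function *solves* $T$ if it is positive on $T^+$ and negative on $T^-$. A nonempty family of tasks is *symmetric* if with each $T$ it contains $\bar T=(T^-,T^+)$.

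**Definition 1** *An $n\times n$ kernel $K$ solves a family $\mathcal T$ if, for all $T_1,\dots,T_n\in\mathcal T$, there is an $f\in\mathcal H_K$ such that $f_\ell$ solves $T_\ell$ for every $\ell\in\mathbb N_n$. The least rank of such a kernel is $D_n(\mathcal T)$.*

**Proposition 1** *Let $\mathcal T$ be symmetric, with $D_1<\infty$. Then*

(a) $D_1+n-1\le D_n\le nD_1$.

(b) *If $K$ solves $\mathcal T$ and is diagonal, or is the product of a scalar kernel $k$ and a fixed matrix $A$, then its rank is at least $nD_1$.*

PROOF. A diagonal kernel gives the upper bound in (a). Fix $T\in\mathcal T$ and a point $z$ labelled by $T$, and let $K$ solve $\mathcal T$. Given $T_1,\dots,T_{n-1}$, take one solution with $T_n=T$ and one with $T_n=\bar T$. Some convex combination $f$ of them has $f_n(z)=0$, and it still solves the first $n-1$ tasks. The condition $f_n(z)=0$ defines a proper subspace of $\mathcal H_K$, so $D_{n-1}\le D_n-1$. This proves (a).

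For a diagonal kernel, $\mathcal H_K$ is the direct sum of $n$ spaces which each solve $\mathcal T$. If $K=kA$, then $\mathcal H_K=\mathcal H_k\otimes\operatorname{ran}A$. Taking each $T_\ell\in\{T,\bar T\}$ shows that $\operatorname{ran}A$ meets every open orthant, so it equals $\mathbb R^n$. This proves (b). ∎

### 2.2 Norm

Let $\mathcal X$ be finite, and consider kernels with $K_{\ell\ell}(z,z)\le1$ for all $\ell$ and $z$. Let $M_n(\mathcal T)$ be the infimum of the numbers $M$ for which some such kernel solves every $n$–tuple with $\|f\|^2\le M$ and with unit margin, meaning that $\pm f_\ell\ge1$ on $T_\ell^\pm$.

**Proposition 2** *If $\mathcal X$ is finite and $\mathcal T$ is symmetric, then $M_n=nM_1$.*

PROOF. A diagonal kernel gives $M_n\le nM_1$. Conversely, let features $\Phi^\ell$ and weights $w(T_1,\dots,T_n)$ achieve the value $M$. Passing to the odd part of $w$, we may assume that flipping all the tasks changes its sign.

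Let $\pi$ be a distribution on $\mathcal T$, and draw the tasks independently from its symmetrization. Let $w_\ell(T)$ be the average of $w$ over the other tasks when $T_\ell=T$. This vector is odd in $T$, and with the features $\Phi^\ell$ it solves $T$ with unit margin. The random vectors $w_\ell(T_\ell)$ are projections of $w$ onto mutually orthogonal subspaces of $L^2$. Hence $\sum_T\pi(T)\|w_\ell(T)\|^2\le M/n$ for some $\ell$.

For a single task, the constraints and the squared norms are linear in the Gram matrix of the features and weights. Since $\pi$ was arbitrary, the minimax theorem gives $M_1\le M/n$. ∎

### 2.3 The main theorem

In contrast with the norm, the rank can nearly attain the lower bound of Proposition 1.

**Theorem 1** *For all positive integers $n$ and $r$ there is a symmetric family $\mathcal T$ of tasks on $\mathbb R^{n+r}$, with $T^+$ and $T^-$ open, such that*

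$$D_1(\mathcal T)>r,\qquad D_n(\mathcal T)\le r+4n-2. \tag{2.1}$$

*Moreover, if a scalar kernel solves $\mathcal T$, then its restriction to any nonempty open set has rank greater than $r$.*

Taking $n=r$ and grouping tasks in blocks of $r$ gives one family which works for every number of tasks.

**Corollary 1** *For every $r$ there is a family of tasks on $\mathbb R^{2r}$ with $D_1>r$ and $D_n\le5(n+r)$ for all $n$.*

The theorem also separates error bounds which hold uniformly over the hypothesis space. Suppose that $m$ examples of each task are drawn independently from a distribution on its labelled points.

**Corollary 2** *Let $\mathcal T$ be as in Theorem 1, with $n\ge r$.*

(a) *For the kernel (3.3) below, with probability at least $1-\delta$, every $f\in\mathcal H_K$ consistent with the examples has average error at most $\epsilon$, provided that $m\ge c\,\epsilon^{-1}(\log(2/\epsilon)+n^{-1}\log(2/\delta))$. Here $c$ is an absolute constant.*

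(b) *For every diagonal kernel which solves $\mathcal T$ and all $T_1,\dots,T_n\in\mathcal T$, there are distributions under which, whenever $m\le r/2$, some consistent $f\in\mathcal H_K$ has error at least $1/2$ on every task.*

PROOF. The classifiers $(\ell,z)\mapsto\operatorname{sign}f_\ell(z)$ have VC dimension at most $5n$. The double sampling argument of [6] only exchanges each example with an independent copy of itself, so it applies to our $nm$ independent examples. This gives (a). By the last assertion of Theorem 1, there are $r$ points of $T_\ell^+$ at which $f_\ell$ can be prescribed freely. The uniform distributions on these points give (b). ∎

Part (b) concerns the worst consistent hypothesis. It is not a lower bound for the maximal margin one.

## 3 Kernel construction

### 3.1 Linear kernels

Let $d\ge n$, and identify $\mathbb R^d$ with the polynomials in $\tau$ of degree less than $d$. Let $B_\ell:\mathbb R^d\to\mathbb R^{d+n-1}$ be multiplication by $\tau^{\ell-1}$, so that $B_\ell^*w=(w_\ell,\dots,w_{\ell+d-1})$. By a cone we mean a set closed under multiplication by positive numbers.

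**Lemma 1** *There is a finite family $\mathcal C$ of nonempty open convex cones in $\mathbb R^d$, closed under $C\mapsto-C$, such that:*

(a) *Every $n$–dimensional subspace of $\mathbb R^d$ meets some $C\in\mathcal C$.*

(b) *For all $C_1,\dots,C_n\in\mathcal C$ there is a $w\in\mathbb R^{d+n-1}$ with $(w,B_\ell v)>0$ for all $\ell\in\mathbb N_n$ and $v\in C_\ell$.*

The proof draws on three known ideas. Wronskians supply linear maps, most of which are injective on any given subspace, as in the subspace designs of [12]. Sets are cut down to neighbourhoods of lattice points at finer and finer scales, as in [16]. One map is then used for all the tasks at once, much as hash functions are shared in [9].

PROOF. Put $E=nd$ and $J=nE+1$. For $j\in\mathbb N_J$, let $L_jv\in\mathbb R^n$ list the first $n$ Taylor coefficients of the polynomial $v$ at $\tau=j$. Then $L_jB_\ell=H_j^{\ell-1}L_j$, where $H_j$ is $j$ times the identity plus the lower shift matrix.

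Let $A=e_1+2\mathbb Z^n$, and note that $A=-A$. For $a_1,\dots,a_n\in A$, the matrix with columns $H_j^{\ell-1}a_\ell$ is congruent modulo 2 to the matrix with columns $H_j^{\ell-1}e_1$. The latter is triangular with unit diagonal, so the former has odd determinant. Hence some $\zeta\in\mathbb R^n$ satisfies $(\zeta,H_j^{\ell-1}a_\ell)=1$ for all $\ell$.

Consequently, for any finite set $A_j\subset A$, there are open convex cones $O_j(a)\ni a$, $a\in A_j$, with the following property. For all $a_1,\dots,a_n\in A_j$ there is a $\zeta$ such that

$$(\zeta,H_j^{\ell-1}u)>0,\qquad u\in O_j(a_\ell),\ \ell\in\mathbb N_n. \tag{3.1}$$

Indeed, there are finitely many tuples, so the cones generated by small enough balls will do. We write $O_j$ for the union of these cones.

We now choose the sets $A_j$. Let $W$ be an $n$–dimensional subspace. The map $L_j|_W$ is invertible unless the Wronskian of a basis of $W$ vanishes at $j$. This Wronskian is a nonzero polynomial of degree at most $E$. So the Grassmannian of all such $W$ is covered by the open sets

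$$\{W: L_j|_W\text{ is invertible for all }j\in I\},$$

where $I$ runs over the subsets of $\mathbb N_J$ with $J-E$ elements. Choose compact subsets $\mathcal W_I$ of these open sets which still cover.

We pick $A_1,A_2,\dots$ in turn so that, for every $j$, every $I$ and every $W\in\mathcal W_I$,

$$W\cap\bigcap_{i\in I,\ i\le j}L_i^{-1}(O_i)\ne\emptyset. \tag{3.2}$$

This is trivial for $j=0$. Suppose it holds for $j-1$, and let $j\in I$ and $W\in\mathcal W_I$. The set (3.2) for $j-1$ is a nonempty open cone in $W$. Its image under $L_j$ contains arbitrarily large balls, and hence a point $a\in A$. The vector $(L_j|_{W'})^{-1}a$ depends continuously on $W'$, so the same $a$ serves for all $W'$ near $W$. By compactness, a finite set $A_j=-A_j$ serves for all $I\ni j$ and all $W\in\mathcal W_I$. We then choose the cones $O_j(a)$, with $O_j(-a)=-O_j(a)$, and (3.2) holds for $j$.

Let $\mathcal C$ consist of the nonempty sets $\bigcap_{j\in I}L_j^{-1}(O_j(a^j))$, with $I$ as above and $a^j\in A_j$. Property (a) is (3.2) for $j=J$. For (b), the index sets of $C_1,\dots,C_n$ each omit only $E$ indices, so they share some $j$. Take $\zeta$ from (3.1), and define $w$ by $(w,v)=(\zeta,L_jv)$ for all polynomials $v$ of degree less than $d+n-1$. ∎

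By (b), each $C$ is disjoint from $-C$.

### 3.2 Classification tasks

Let $d=r+n-1$ and $\mathcal X=\mathbb R\times\mathbb R^d$, with points $z=(t,x)$. A *line* is a map $\lambda(t)=(t,a+tb)$, which we identify with $(a,b)\in\mathbb R^{2d}$. We call $b$ its slope. For each line $\lambda$ and each $C\in\mathcal C$, define the task $T(\lambda,C)$ by

$$T^\pm=\{(t,x):x-a-tb\in\pm C\}.$$

These tasks form a symmetric family $\mathcal T$. Consider the kernel

$$K_{\ell q}((t,x),(t',x'))=(B_\ell x,B_qx')+\delta_{\ell q}(1+tt'). \tag{3.3}$$

Its rank is at most $d+n-1+2n=r+4n-2$. Given tasks $T(\lambda_\ell,C_\ell)$ with $\lambda_\ell=(a_\ell,b_\ell)$, take $w$ from Lemma 1(b). The function with components

$$f_\ell(t,x)=(w,B_\ell(x-a_\ell-tb_\ell))$$

belongs to $\mathcal H_K$ and solves them all. This proves the upper bound in (2.1).

### 3.3 Ranking tasks

A *ranking task* is a set of ordered pairs $(z,z')$. A function $g$ solves it if $g(z)>g(z')$ for each of these pairs, and $D_n$ is defined as before. In this setting the lower bound is short and holds on a finite domain.

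**Theorem 2** *For all positive integers $n$ and $r$ there is a finite family of ranking tasks on a finite set, closed under reversing the pairs, with $D_1\ge r$ and $D_n\le r+2n-2$.*

PROOF. Let $d=r+n-1$. Every point of a cone $C\in\mathcal C$ is interior to a cone generated by finitely many integer vectors of $C$. By Lemma 1(a) and compactness, there are finite sets $\Xi_C\subset C\cap\mathbb Z^d$, with $\Xi_{-C}=-\Xi_C$, such that every $n$–dimensional subspace meets the convex hull of some $\Xi_C$. Let $\Xi$ be their union.

Let $\mathcal X$ be a large box in $\mathbb Z^d$ centred at the origin. The task associated with $C$ consists of the pairs $(x+v,x)$ of points of $\mathcal X$ with $v\in\Xi_C$. By Lemma 1(b), the kernel $(B_\ell x,B_qx')$ solves this family, so $D_n\le d+n-1$.

Now let $\phi:\mathcal X\to\mathbb R^s$ be any feature map which solves the tasks, with weights $w_C$. We smooth it by a box spline [7]. Fix a smooth probability density $\chi$ on the unit ball and put

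$$\tilde\phi(y)=\int\!\!\int_{[0,1]^\Xi}\phi\Big(\Big\lfloor y+u+\sum_{v\in\Xi}\theta_vv\Big\rfloor\Big)\chi(u)\,d\theta\,du .$$

If the box is large enough, $\tilde\phi$ is defined and smooth near $0$. Let $L$ be its derivative at $0$. For $v\in\Xi$, integration over $\theta_v$ shows that $Lv$ is an average of differences $\phi(x+v)-\phi(x)$. Hence $(w_C,Lv)>0$ for all $v\in\Xi_C$. The null space of $L$ therefore has dimension less than $n$, and $s\ge d-n+1=r$. ∎

## 4 Lower bound for all scalar kernels

Averaging does not work for classification, because the weight vector changes with the line. The next theorem takes its place. Together with Lemma 1(a), it completes the proof of Theorem 1.

**Theorem 3** *Let $\mathcal C$ be a finite family of open cones in $\mathbb R^d$, each disjoint from its negative, such that every subspace of codimension less than $r$ meets one of them. Then no scalar kernel of rank at most $r$ solves all the tasks $T(\lambda,C)$, even after they are restricted to a fixed nonempty open set.*

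Sections 4.1 and 4.2 show that linear relations along many lines force smoothness. Section 4.3 applies this fact to a feature map. Throughout, smooth means $C^\infty$.

### 4.1 Two preliminary lemmas

We use the following facts on Baire category in Euclidean spaces [19]. A set is *residual* if its complement is meagre, and a property is *generic* if it holds on a residual set. Residual sets are dense, and their preimages under submersions are residual. If $G$ is residual in $M\times N$, then its section $G_y$ is residual in $N$ for generic $y\in M$. This is the Kuratowski–Ulam theorem.

We call a set *thick* in a nonempty open set $\Omega$ if it is nonmeagre in every nonempty open subset of $\Omega$. If a nonmeagre set is split into countably many parts, then one part is thick in some open set.

A *field* is a function $Y$ whose values are subspaces of $\mathbb R^r$. It is continuous, or smooth, if the orthogonal projection onto $Y$ is. It is *lower semicontinuous* (lsc) if the distance from each fixed vector of $Y(z)$ to $Y(z')$ tends to zero as $z'\to z$ within the domain. An lsc field of constant dimension is continuous.

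**Lemma 2** *Let $M,N$ be nonempty open sets and $Y$ an lsc field on a residual set $G\subseteq M\times N$. There are nonempty open sets $M'\subseteq M$ and $N'\subseteq N$, and a continuous field $S$ of constant dimension on a residual set $M^*\subseteq M'$, with the following property. For every $y\in M^*$ the section $G_y$ is residual, and*

$$S(y)=\sum_{u\in O}Y(y,u)$$

*for every somewhere dense set $O\subseteq G_y\cap N'$.*

PROOF. Consider only those $y$ for which $G_y$ is residual. For open $O\subseteq N$, put $S(y,O)=\sum_{u\in O\cap G_y}Y(y,u)$. This is lsc in $y$, since $Y$ is lsc and all the sections are dense.

Choose nonempty open sets $M',N'$ which minimize $s=\max_{y\in M'}\dim S(y,N')$. For a nonempty open $O\subseteq N'$, the set of $y\in M'$ with $\dim S(y,O)=s$ is dense by minimality, and relatively open by semicontinuity. Let $M^*$ be the intersection of these sets over a countable base of $N'$, and put $S(y)=S(y,N')$. For $y\in M^*$ we then have $S(y,O)=S(y)$ for every nonempty open $O\subseteq N'$. By semicontinuity, summing over a dense subset of $O\cap G_y$ gives the same space. ∎

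The next lemma belongs to Járai's regularity theory for functional equations [15], as does the passage from generic continuity to continuity in section 4.2. We include a proof of the version that we need.

**Lemma 3** *Let $Q$ be a closed ball and $F$ a continuous map from $Q$ to a Euclidean space. Suppose that for every $z_0\in Q$ an identity*

$$F(z)=\Psi\big(F(h_1(z,\omega)),\dots,F(h_k(z,\omega))\big) \tag{4.1}$$

*holds for all $z\in Q$ near $z_0$ and all $\omega$ near some $\omega_0$. Here $\Psi$ and the $h_i$ are smooth near the relevant points and may depend on $z_0$, the $h_i$ take values in the interior of $Q$, and each $\partial_\omega h_i$ is surjective. Then $F$ is smooth in the interior of $Q$.*

PROOF. Let $\rho(\delta)$ be $\delta$ plus the modulus of continuity of $F$. It is subadditive. Put $\rho_j=\rho(2^{-j})$, so that $\rho_j\to0$ and $2^j\rho_j\ge1$.

Fix $z_0$ and a smooth probability density $\chi$ on a small ball about $\omega_0$. We take this ball so small that, for $z$ near $z_0$, each $h_i(z,\cdot)$ is part of a system of coordinates on it. Let $z,z'\in Q$ be near $z_0$, with $|z-z'|\le\delta=2^{-j}$. Taylor's formula gives

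$$F(z')-F(z)=\sum_i\int\chi\,a_i\,\big[F(h_i(z',\omega))-F(h_i(z,\omega))\big]\,d\omega+O(\rho_j^2).$$

Here $a_i(\omega)$ is the $i$–th partial derivative of $\Psi$, evaluated at the arguments in (4.1). It is bounded and has modulus of continuity $O(\rho)$. Taking components, we must estimate

$$\beta(a,g)=\int\chi\,a\,\big[g(h_i(z',\omega))-g(h_i(z,\omega))\big]\,d\omega$$

for bounded scalar functions $a,g$ with modulus $O(\rho)$.

Let $\|\cdot\|_L$ be the sup norm plus the Lipschitz constant. Up to a constant, $|\beta(a,g)|$ is bounded by each of

$$\|a\|_\infty\|g\|_\infty,\qquad\delta\|a\|_\infty\|g\|_L,\qquad\delta\|a\|_L\|g\|_\infty .$$

The first two bounds are immediate. For the third, make $y=h_i$ a variable of integration in each of the two terms. Then $z$ and $z'$ enter only through the weight multiplying $g(y)$.

By infimal convolution with a multiple of $2^\nu\rho_\nu|\cdot|$, we obtain functions $a_\nu$ with $\|a-a_\nu\|_\infty=O(\rho_\nu)$ and $\|a_\nu\|_L=O(2^\nu\rho_\nu)$. Define $g_\nu$ likewise and write

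$$g=g_0+\sum_{\nu=1}^j(g_\nu-g_{\nu-1})+(g-g_j).$$

The first term contributes $O(\delta)$. For the term with index $\nu$, split $a=a_\nu+(a-a_\nu)$; the third and second bounds give $O(\delta2^\nu\rho_\nu^2)$. For the last term, split $a=a_j+(a-a_j)$; the third and first bounds give $O(\rho_j^2)$. Since $Q$ is compact, there is a constant $c$ such that, for all $j$,

$$2^j\rho_j\le c\,\sigma_j,\qquad\sigma_j:=\sum_{\nu=0}^j2^\nu\rho_\nu^2. \tag{4.2}$$

It follows that $(1-c\rho_j)\sigma_j\le\sigma_{j-1}$. Thus $\sigma_j/\sigma_{j-1}\to1$, and (4.2) shows that $\sum_j\rho_j<\infty$. The same recursion now shows that $\sigma_j$ is bounded. By (4.2), $F$ is Lipschitz.

By Rademacher's theorem and the surjectivity of $\partial_\omega h_i$, for each $z$ the map $F$ is differentiable at $h_i(z,\omega)$ for almost every $\omega$. So we may integrate (4.1) against $\chi$ and differentiate at interior points:

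$$\partial_zF(z)=\sum_i\int\chi\,a_i\,DF(h_i)\,\partial_zh_i\,d\omega .$$

Again make $y=h_i$ a variable of integration. The bounded factor $DF(y)$ no longer depends on $z$, and the other factors are of class $C^\nu$ whenever $F$ is. Hence $F\in C^\nu$ implies $F\in C^{\nu+1}$, for every $\nu\ge0$. ∎

### 4.2 Relations along lines

**Lemma 4** *Let $\Omega\subseteq\mathcal X$ be open, and $Y$ an lsc field on a residual set $G\subseteq\Omega$. Let $\Lambda$ be an open set of lines and $I$ an open interval, both nonempty, with $\lambda(I)\subseteq\Omega$ for all $\lambda\in\Lambda$. Suppose that $\Lambda_1$ is thick in $\Lambda$, and that each $\lambda\in\Lambda_1$ has a vector $w_\lambda$ orthogonal to $Y(z)$ for all $z\in G\cap\lambda(I)$. Then there is a smooth field $F$ on a nonempty open set $\Omega'\subseteq\Omega$ such that:*

(a) $Y(z)\subseteq F(z)$ *for generic* $z\in\Omega'$.

(b) $w_\lambda\perp F(z)$ *for some $\lambda\in\Lambda_1$ and some $z\in\Omega'\cap\lambda(I)$.*

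PROOF. *Step 1: definition of $F$.* Apply Lemma 2 to $(\lambda,t)\mapsto Y(\lambda(t))$, and shrink $\Lambda$ and $I$ accordingly. We obtain a continuous field $S$, of dimension $s$, on a residual set $\Lambda^*\subseteq\Lambda$. For $\lambda\in\Lambda_1\cap\Lambda^*$ we have $w_\lambda\perp S(\lambda)$.

A pair $(\lambda,t)$ can also be described by the point $z=\lambda(t)$ and the slope $b$, and we write $\lambda=\lambda_{z,b}$. Apply Lemma 2 to $(z,b)\mapsto S(\lambda_{z,b})^\perp$, on a product of open sets lying inside $\Lambda\times I$, and take orthogonal complements. We obtain open sets $M$ and $N$, and a continuous field $F$, of dimension $e$, on a residual subset $M^*$ of $M$. We may assume $M^*\subseteq G$. For $z\in M^*$,

$$F(z)=\bigcap_{b\in O}S(\lambda_{z,b}) \tag{4.3}$$

whenever $O\subseteq N$ is somewhere dense and all these lines belong to $\Lambda^*$. In particular,

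$$Y(z)\subseteq F(z)\subseteq S(\lambda_{z,b}),\qquad z\in M^*,\ b\in N,\ \lambda_{z,b}\in\Lambda^*. \tag{4.4}$$

Therefore, for every $\lambda\in\Lambda^*$ with slope in $N$,

$$S(\lambda)=\sum_{t\in O}F(\lambda(t)) \tag{4.5}$$

whenever $O$ is somewhere dense and $\lambda(O)\subseteq M^*$.

*Step 2: a functional equation.* Identify $F(z)$ with its projection matrix. Let $\omega=(b_j,t_{ij}:i,j\in\mathbb N_r)$ and $h_{ij}(z,\omega)=\lambda_{z,b_j}(t_{ij})$. Let $\Sigma$ be the open set of pairs $(z,\omega)$ with $z\in M$, all $b_j\in N$ and all $h_{ij}\in M\setminus\{z\}$. On $\Sigma$ each $\partial_\omega h_{ij}$ is surjective. Let $\Sigma^*$ be the residual subset on which $z$ and all $h_{ij}$ lie in $M^*$, and all $\lambda_{z,b_j}$ lie in $\Lambda^*$.

Given symmetric matrices $P_{ij}$, let $\Pi_j$ be the spectral projection of $\sum_iP_{ij}$ for its $s$ largest eigenvalues. Let $\Psi$ be the spectral projection of $\sum_j\Pi_j$ for its $e$ largest eigenvalues. The map $\Psi$ is smooth on the open set $\mathcal D$ where each of these groups of eigenvalues is separated from the rest.

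Call $(z,\omega)$ *regular* if the tuple $(F(h_{ij}))$ is defined and belongs to $\mathcal D$. At a regular point of $\Sigma^*$, (4.4) shows that $\Pi_j$ projects onto $S(\lambda_{z,b_j})$. It also shows that $\sum_j\Pi_j$ takes its largest possible eigenvalue on $F(z)$. Hence

$$F(z)=\Psi\big(F(h_{ij}(z,\omega)):i,j\in\mathbb N_r\big). \tag{4.6}$$

The regular points of $\Sigma^*$ are dense in $\Sigma$. Indeed, in any open box first choose a generic $z$. By (4.3), we can choose generic $b_1,\dots,b_r$ in turn, each lowering the dimension of $\bigcap_jS(\lambda_{z,b_j})$ until this space equals $F(z)$. By (4.5), we can then choose generic $t_{1j},\dots,t_{rj}$ in turn so that the spaces $F(h_{ij})$ span $S(\lambda_{z,b_j})$.

*Step 3: continuity.* Fix a regular point of $\Sigma^*$. Since $F$ is continuous on $M^*$, this point has a neighbourhood $O\times O'\subseteq\Sigma$ in which every pair with all $h_{ij}\in M^*$ is regular. For an arbitrary $z\in O$, pick $\omega\in O'$ with all $h_{ij}(z,\omega)\in M^*$.

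By Kuratowski–Ulam, every $z'$ in a fixed residual subset of $O$ has parameters $\omega'$, arbitrarily close to $\omega$, with $(z',\omega')\in\Sigma^*$. Equation (4.6) then shows that $F(z')$ has a limit as $z'\to z$ in this subset. So $F$ extends continuously from $M^*\cap O$ to $O$.

We replace $M$ by $O$ and shrink $\Sigma$ accordingly. The regular points now form an open dense set $\Sigma_0\subseteq\Sigma$, and by continuity (4.6) holds on all of it.

*Step 4: smoothness.* Choose a closed ball $Q$ in the projection of $\Sigma_0$ to $M$. Let $M_Q$ be the open set of points $y$ for which some $(y,\omega')\in\Sigma_0$ has all $h_{ij}(y,\omega')$ in the interior of $Q$.

Suppose that $z\in Q$, $(z,\omega)\in\Sigma$ and $y=h_{ij}(z,\omega)$. The line through $y$ and $z$ has slope in $N$. So some line through $y$ with slope in $N$ meets the interior of $Q$ at a point other than $y$. Since $\Sigma_0$ is dense, $y$ lies in the closure of $M_Q$.

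As $h_{ij}(z,\cdot)$ is an open map, it follows that $h_{ij}(z,\omega)\in M_Q$ for an open dense set of $\omega$ in the section of $\Sigma$ at $z$. Hence every $z\in Q$ has a regular pair $(z,\omega)$ with all $h_{ij}\in M_Q$. In (4.6) for this pair, expand each $F(h_{ij})$ by (4.6) once more, with a new parameter chosen as in the definition of $M_Q$. The result is an identity of the form (4.1). By Lemma 3, $F$ is smooth on the interior $\Omega'$ of $Q$.

Assertion (a) is part of (4.4). The lines with slope in $N$ which meet $\Omega'$ form a nonempty open subset of $\Lambda$. By Kuratowski–Ulam, a generic one belongs to $\Lambda^*$ and meets $M^*\cap\Omega'$. Since $\Lambda_1$ is thick, it contains such a line, and (b) follows from (4.4). ∎

### 4.3 Proof of Theorem 3

Suppose that a feature map $\phi$, with values in $\mathbb R^r$, solves all the tasks on a nonempty open set. Every point is labelled by some task, so $\phi$ does not vanish, and we may assume that $|\phi|=1$.

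Consider the smooth fields $U$ of constant dimension, on nonempty open subsets $\Omega$ of this set, such that $\phi(z)\in U(z)$ for all $z$ in a set $Z$ which is thick in $\Omega$. The constant field $\mathbb R^r$ is one of them. Choose one of least dimension $\mu$. Clearly $\mu\ge1$. We will produce another of smaller dimension.

Let $P(z)$ be the projection onto $U(z)$. All derivatives below are taken in the variable $x$, and we shrink $\Omega$ and $Z$ freely as long as $Z$ stays thick.

*Step 1: choosing one cone.* From $P^2=P$ we get $P(\partial_vP)P=0$. So for $z\in Z$ the linear map $v\mapsto\partial_vP(z)\phi(z)$ takes values in $U(z)^\perp$. Its null space has codimension less than $r$, and therefore meets some $C\in\mathcal C$. It then meets a closed ball $C_0\subset C$ with rational centre and radius. There are countably many choices, so we may assume that $C$ and $C_0$ are the same for all $z\in Z$. For each line $\lambda$, fix a weight vector $w_\lambda$ which solves $T(\lambda,C)$.

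*Step 2: derivatives of $U$.* Let $U_k(z)$ be the sum of the ranges of $\partial^\alpha P(z)$ over $|\alpha|\le k$, and put $U_{-1}=0$. Shrink $\Omega$ to a ball on which $U_0,\dots,U_r$ have constant dimension. These fields are then smooth, and a derivative of a smooth section of $U_k$ is a section of $U_{k+1}$. The chain stabilizes by the index $r$. So the sections of $U_r$ are closed under differentiation, and $U_r(t,x)$ does not depend on $x$.

*Step 3: cluster values.* Let $\Gamma(z)$ be the set of vectors $\gamma$ such that $(z,\gamma)$ lies in the closure of the graph of $\phi|_Z$. Then $\Gamma(z)\subseteq U(z)$, and $\phi(z)\in\Gamma(z)$ for $z\in Z$. Since $C_0$ is compact,

$$\text{for each }\gamma\in\Gamma(z)\text{ there is a }v_0\in C\text{ with }\partial_{v_0}P(z)\gamma=0. \tag{4.7}$$

For each rational open ball $V\subset\mathbb R^r$, remove from $\Omega$ the boundary of the closure of $Z\cap\phi^{-1}(V)$. What remains is a residual set $G$. If $z\in G$ and $\Gamma(z)$ meets $V$, then $\Gamma(z')$ meets the closure of $V$ for all $z'$ near $z$. Thus

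$$\operatorname{dist}(\gamma,\Gamma(z'))\to0\ \text{ as }z'\to z,\qquad z\in G,\ \gamma\in\Gamma(z). \tag{4.8}$$

*Step 4: the leading term vanishes.* Let $z\in G$ lie on a line $\lambda$, and suppose that $w=w_\lambda$ is orthogonal to $U_{k-1}(z)$. We claim that

$$(w,\partial^\alpha P(z)\gamma)=0,\qquad|\alpha|=k,\ \gamma\in\Gamma(z). \tag{4.9}$$

Put $q(v)=(w,\partial_v^kP(z)\gamma)$, a homogeneous polynomial of degree $k$. We must show that $q=0$. For $s>0$, let $z_s=z+(0,sv)$, and use (4.8) to choose $\gamma_s\in\Gamma(z_s)$ with $\gamma_s\to\gamma$ as $s\to0$. The derivatives of $P$ at $z$ of order less than $k$ are symmetric with range in $U_{k-1}(z)$, so they annihilate $w$. Hence

$$(w,\gamma_s)=(P(z_s)w,\gamma_s)=\frac{s^k}{k!}\,q(v)+o(s^k).$$

If $v\in C$, then $z_s$ lies in the open set $T^+$, so $(w,\gamma_s)\ge0$. Thus $q\ge0$ on $C$, and likewise $q\le0$ on $-C$. If $k$ is even, $q$ vanishes on $C$, and so $q=0$.

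Let $k$ be odd, and take $v_0$ from (4.7). The function $u=\partial_{v_0}P(\cdot)\gamma$ is a smooth section of $U_1$ which vanishes at $z$. Its coefficients in a local frame of $U_1$ vanish at $z$, so Leibniz's rule gives $\partial_v^{k-1}u(z)\in U_{k-1}(z)$. The derivative of $q$ in the direction $v_0$ is therefore $k\,(w,\partial_v^{k-1}u(z))=0$. For any $v$ we have $v+sv_0\in C$ when $s$ is large. So $q\ge0$ everywhere, and since $q$ is odd, $q=0$. This proves (4.9).

*Step 5: a smaller field.* Choose an open set of lines $\Lambda$ and an open interval $I_0$, both nonempty, with $\lambda(I_0)\subset\Omega$ for all $\lambda\in\Lambda$. For such a line, $w_\lambda$ cannot be orthogonal to $U_r$ along all of $\lambda(I_0)$. Otherwise, by Step 2, it would be orthogonal to $\phi(t,x)$ at every $(t,x)\in Z$ with $t\in I_0$, and some of these points lie in $T^+$.

Let $k$ be the least index such that $w_\lambda$ fails to be orthogonal to $U_k$ somewhere on $\lambda(I_0)$. There are a multi–index $\alpha$ of order $k$ and a rational open interval $I\subseteq I_0$ such that $\partial^\alpha P(z)w_\lambda\ne0$ on $\lambda(I)$. There are countably many choices. So, after shrinking $\Lambda$, the same $\alpha$ and $I$ serve for all $\lambda$ in a thick subset $\Lambda_1$.

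Put $R=\partial^\alpha P$ and $Y(z)=\operatorname{span}R(z)\Gamma(z)$. By (4.8) and (4.9), Lemma 4 applies and gives a smooth field $F$ on an open set $\Omega'$. Define

$$U'(z)=\{\gamma\in U(z):R(z)\gamma\in F(z)\},\qquad z\in\Omega'.$$

Take $\lambda$ and $z$ from Lemma 4(b), and let $\gamma=R(z)w_\lambda\ne0$. Apply $\partial^\alpha$ to $P=P^2$. Since the lower derivatives of $P$ annihilate $w_\lambda$ at $z$, we obtain $\gamma=P(z)\gamma\in U(z)$. On the other hand, $(w_\lambda,R(z)\gamma)=|\gamma|^2>0$, so $R(z)\gamma\notin F(z)$. Thus $\dim U'(z)<\mu$.

The field $U'$ is the null space of a smooth matrix function. Its dimension is therefore less than $\mu$ near $z$, and on some smaller open set it is smooth and of constant dimension. By Lemma 4(a), it contains $\phi$ at all points of $Z$ in this open set, apart from a meagre subset. This contradicts the choice of $\mu$. ∎

## 5 Conclusions and future directions

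For the families constructed here, the off–diagonal entries of a kernel reduce its rank from more than $nr$ to less than $r+4n$, although the tasks are chosen independently. For finite symmetric families, they never reduce the norm needed for unit margin. So, of these two measures, a link between kernels and relatedness of the kind sought in [17] can rest on the norm, but not on the number of features.

Several questions remain open. The proof of Theorem 3 uses the completeness of the real numbers, and does not yield a finite classification problem with the same gap. Such an example would carry the result over to the sign–rank of finite matrices. We also do not know whether the gap can be unbounded when every task labels the whole domain. Finally, the cones of Lemma 1 are very thin, and it would be useful to know how much numerical precision a given saving in rank requires.

### References

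[1] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. Proc. of FOCS, 2021.

[2] J. Baxter. A model of inductive bias learning. *J. Artificial Intelligence Research*, 12:149–198, 2000.

[3] S. Ben-David, N. Eiron and H.U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *J. Machine Learning Research*, 3:441–461, 2002.

[4] S. Ben-David and R. Schuller. Exploiting task relatedness for multiple task learning. Proc. of COLT, 2003.

[5] A. Blondal, H. Hatami, P. Hatami, C. Lalov and S. Tretiak. Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236, 2026.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36:929–965, 1989.

[7] C. de Boor, K. Höllig and S. Riemenschneider. *Box Splines*. Springer, 1993.

[8] M.G. Dobbins, A.F. Holmsen and D. Lee. Colorful intersections and Tverberg partitions. arXiv:2403.14909, 2024.

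[9] T. Feder, E. Kushilevitz, M. Naor and N. Nisan. Amortized communication complexity. *SIAM J. Computing*, 24:736–750, 1995.

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Computer and System Sciences*, 65:612–625, 2002.

[11] F. Frick, K. Hosseini and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

[12] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36:161–185, 2016.

[13] S. Hanneke, S. Moran and T. Waknine. List sample compression and uniform convergence. arXiv:2403.10889, 2024.

[14] H. Hatami, K. Hosseini and X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. Proc. of STOC, 2023.

[15] A. Járai. *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.

[16] A. Máthé. Sets of large dimension not containing polynomial configurations. *Advances in Mathematics*, 316:691–709, 2017.

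[17] C.A. Micchelli and M. Pontil. Kernels for multi–task learning. Proc. of NIPS, 2004.

[18] L. Montejano and R.N. Karasev. Topological transversals to a family of convex sets. *Discrete & Computational Geometry*, 46:283–300, 2011.

[19] J.C. Oxtoby. *Measure and Category*, second edition. Springer, 1980.
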